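\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\GV}{\mathscr{G}_{\mathcal{V}}}
\newcommand{\PV}{\mathcal{P}_{\GV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\drm}{\mathrm{d}}

\title{A short proof of the Kullback--Leibler property for\\ Dirichlet process mixtures of network kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dirichlet process mixtures of centered Erd\H{o}s--R\'enyi kernels are used to model heterogeneous populations of networks. Barile, Lunag\'omez and Nipoti proved that this prior has full Kullback--Leibler support, by controlling the atoms and weights of its stick-breaking representation. We give a proof in a few lines from the definition of the Dirichlet process. To each graph we attach the set of parameters at which the kernel gives that graph probability close to one. These sets are disjoint, so their random masses are coordinates of a Dirichlet vector, and Markov's inequality completes the argument. The same proof gives a necessary and sufficient condition for full support and posterior consistency under an arbitrary kernel. Kernels based on the diffusion distance satisfy the condition, while those based only on graph eigenvalues do not.
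\end{abstract}

\section{Introduction}

Samples of networks on a common set of nodes arise in several fields, notably in neuroscience, where each subject contributes a graph of connections among brain regions. The shape of the population distribution is rarely known in advance. A Bayesian model for such data should therefore give positive prior probability to every Kullback--Leibler neighborhood of every distribution on graphs. This is the Kullback--Leibler property, the standard hypothesis for posterior consistency since \citet{Sch65}.

\citet{Lun21} introduce the centered Erd\H{o}s--R\'enyi (CER) distribution, under which a network is a noisy copy of a central graph. \citet{Bar25} use it as the kernel of a Dirichlet process (DP) mixture, and their main theorem states that the resulting prior has the Kullback--Leibler property. That theorem is the subject of this article.

Two strategies are in use for results of this kind. The first works with individual mixture components: the target is represented, or approximated, by a finite mixture, and the random weights and atoms are required to lie near those of that mixture. \citet{Dun09} follow this plan for multivariate categorical data, and \citet{Dur17} for networks, both obtaining full $L^1$ support. The proof of \citet{Bar25}, to our knowledge the only one written for CER mixtures, is of this type and rests on the stick-breaking representation of \citet{Set94}. The second strategy, developed for general kernels by \citet{Wu08}, works with the weak topology. It selects an approximating mixing measure, controls the divergence over a weak neighborhood of that measure, and invokes the description of the weak support of the DP \citep[see][]{Fer73,Hjo00}. We show that, on a finite space of graphs, a single partition of the parameter space, defined by the kernel itself, replaces both constructions.

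\subsection{Our contribution}

The results of the article are the following.
\begin{enumerate}
\item[i)] We prove Theorem 2.1 of \citet{Bar25}, for every target distribution and every base measure with full support, using only the definition of the DP and Markov's inequality.
\item[ii)] We deduce their consistency corollary directly, so that no general support or consistency theorem is needed at any stage.
\item[iii)] With the same argument, we characterize the kernels for which these two results hold. This answers their question about consistency for distances other than the Hamming distance.
\end{enumerate}
Section~\ref{sec:model} recalls the model, states the main results, and compares our argument with the earlier ones. Section~\ref{sec:other} treats other kernels, and Section~\ref{sec:disc} concludes. All proofs are in the Supplementary Material, which follows the references.

\section{Modeling framework}\label{sec:model}

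\subsection{Preliminaries}

Let $\GV$ be the set of simple undirected graphs on a set $\mathcal{V}$ of $N\geq 2$ labeled nodes, and put $M=\binom{N}{2}$. We write $\PV$ for the simplex of probability mass functions on $\GV$, with the topology of the norm $\|\cdot\|_1$. For $q,p\in\PV$, the Kullback--Leibler divergence is
\[
\KL(q;p)=\sum_{\G:\,q(\G)>0} q(\G)\log\frac{q(\G)}{p(\G)}\in[0,\infty].
\]
For $p_*\in\PV$ and $\varepsilon>0$, we consider the sets
\[
\mathbb{B}_\varepsilon(p_*)=\{p:\KL(p_*;p)\leq\varepsilon\},\qquad
\mathbb{D}_\varepsilon(p_*)=\{p: p(\G)\geq e^{-\varepsilon}p_*(\G)\text{ for all }\G\}.
\]
The Hamming distance $d_{\mathrm H}(\G,\Cc)$ counts the pairs of nodes that are joined in exactly one of the two graphs. The CER kernel, with parameter $\vartheta=(\Cc,\alpha)$ in $\Theta=\GV\times(0,1/2)$, is the probability mass function
\begin{equation}\label{eq:cer}
\psi(\G;\vartheta)=\alpha^{d_{\mathrm H}(\G,\Cc)}(1-\alpha)^{M-d_{\mathrm H}(\G,\Cc)},\qquad \G\in\GV.
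\end{equation}

\subsection{The Dirichlet process mixture}

Let $c>0$ and let $P_0$ be a probability measure on $\Theta$. We use the original definition of the DP \citep{Fer73}.

\begin{definition}[Dirichlet process]\label{def:dp}
A random probability measure $\tilde P$ on $\Theta$ has law $\mathrm{DP}(c,P_0)$ if the following holds for every finite measurable partition of $\Theta$. The $P_0$-null cells have $\tilde P$-mass zero almost surely, and the masses of the other cells $B_1,\dots,B_k$ have joint density proportional to $\prod_{j} w_j^{cP_0(B_j)-1}$ on the open simplex $\{w\in(0,\infty)^k:\sum_j w_j=1\}$.
\end{definition}

The prior $\Pi$ on $\PV$ is the law of the random mixture
\begin{equation}\label{eq:mix}
\tilde f(\G)=\int_\Theta\psi(\G;\vartheta)\,\drm\tilde P(\vartheta),\qquad \tilde P\sim\mathrm{DP}(c,P_0).
\end{equation}
In the base measure of \citet{Bar25}, $\alpha$ has a $\mathrm{Beta}(a,b)$ distribution truncated to $(0,1/2)$, with $a,b>0$, and $\Cc$ given $\alpha$ has a CER distribution around a fixed graph $\G_0$. Thus $P_0$ has density proportional to
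\begin{equation}\label{eq:base}
\alpha^{a-1}(1-\alpha)^{b-1}\,\psi\big(\Cc;(\G_0,\alpha)\big)
\end{equation}
with respect to the product of counting and Lebesgue measures. This density is positive everywhere on $\Theta$, so $P_0$ has full support.

\subsection{Kullback--Leibler property and posterior consistency}

The next statement contains Theorem 2.1 of \citet{Bar25}, together with the extension to other base measures that they note after it.

\begin{theorem}\label{thm:kl}
Let $\psi$ be the CER kernel, and let $P_0$ be given by \eqref{eq:base} or be any other probability measure with full support on $\Theta$. Then, for all $p_*\in\PV$ and $\varepsilon>0$,
\[
\Pi\big(\mathbb{B}_\varepsilon(p_*)\big)\geq\Pi\big(\mathbb{D}_\varepsilon(p_*)\big)>0.
\]
\end{theorem}

The proof considers the level sets $\Theta_\G=\{\vartheta:\psi(\G;\vartheta)>t\}$, which are disjoint as soon as $t>1/2$. With positive probability, $\tilde P$ gives each $\Theta_\G$ more than $t\,p_*(\G)$, and then $\tilde f\geq t^2p_*$.

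\begin{remark}
Two ingredients come from earlier work. Bounding $\tilde f(\G)$ below by the contribution of the kernels concentrated at $\G$ is the idea of Part 1 of the proof of \citet{Bar25}. The positivity of the Dirichlet density underlies Proposition 3 of \citet{Fer73}. The simplification lies in joining the two through the level sets.

\citet{Bar25} assign the first $2^M$ stick-breaking atoms to the $2^M$ graphs, bound each scale parameter, and confine each weight to an interval, using two linked tolerances. They then need the independence of atoms and weights, and the support of each weight given the previous ones. Taking the total mass of $\Theta_\G$ removes these steps, along with the stick-breaking theorem.

The weak-topology strategy can be made brief on a finite space if the support theorem for the DP is taken as given. That theorem is itself proved by reducing weak neighborhoods to partitions and then using the positivity of the density of the cell masses \citep[see][Section 2]{Hjo00}. We keep only this last step, and need neither an approximating mixture nor the continuity of the mixture map or of the divergence.
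\end{remark}

\begin{remark}
Targets that vanish at some graph need no separate treatment here. In \citet{Bar25}, condition \texttt{b2} requires the weight assigned to such a graph to be exactly zero, an event of probability zero. Their argument therefore needs a small adjustment in this case, such as listing only the graphs in the support of $p_*$.
\end{remark}

Given observations $\G^{(1:n)}=(\G_1,\dots,\G_n)$, the posterior distribution is
\begin{equation}\label{eq:post}
\Pi_n(A\mid\G^{(1:n)})=\frac{\int_A\prod_{l=1}^n p(\G_l)\,\drm\Pi(p)}{\int\prod_{l=1}^n p(\G_l)\,\drm\Pi(p)}.
\end{equation}
It is strongly consistent at $p_*$ if, for independent observations from $p_*$, the ratio \eqref{eq:post} is almost surely well defined and $\Pi_n(U^{\mathrm c}\mid\G^{(1:n)})\to0$ almost surely for each open set $U$ containing $p_*$. We recover Corollary 2.1 of \citet{Bar25}.

\begin{corollary}\label{cor:cons}
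Under the assumptions of Theorem~\ref{thm:kl}, the posterior is strongly consistent at every $p_*\in\PV$.
\end{corollary}

The passage from full support to consistency on a finite sample space is classical \citep{Fre63,Sch65}. We include the short argument for completeness.

\section{Kernels based on other distances}\label{sec:other}

The proof of Theorem~\ref{thm:kl} uses formula \eqref{eq:cer} only to check that the level sets have positive base measure. This requirement is also necessary.

\begin{theorem}\label{thm:iff}
Let $(\Theta,P_0)$ be any probability space, let $\vartheta\mapsto\psi(\cdot;\vartheta)$ be a measurable map from $\Theta$ to $\PV$, and let $\Pi$ be the law of \eqref{eq:mix}. The following are equivalent:
\begin{enumerate}
\item[(a)] $P_0\{\vartheta:\psi(\G;\vartheta)>t\}>0$ for all $\G\in\GV$ and $t\in(0,1)$;
\item[(b)] $\Pi(\mathbb{B}_\varepsilon(p_*))>0$ for all $p_*\in\PV$ and $\varepsilon>0$;
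\item[(c)] the posterior is strongly consistent at every $p_*\in\PV$.
\end{enumerate}
\end{theorem}

\citet[Section 7]{Bar25} ask whether consistency persists when the Hamming distance is replaced, and suggest the diffusion distance as an alternative. Kernels for general distances are provided by the spherical network family of \citet{Lun21},
\begin{equation}\label{eq:snf}
\psi\big(\G;(\Cc,\gamma)\big)=\frac{\exp\{-\gamma\,\phi(d(\G,\Cc))\}}{\sum_{\Hh\in\GV}\exp\{-\gamma\,\phi(d(\Hh,\Cc))\}},\qquad(\Cc,\gamma)\in\GV\times(0,\infty),
\end{equation}
where $\phi$ is strictly increasing and $\phi(0)=0$. We allow $d$ to be any function from $\GV\times\GV$ to $[0,\infty)$ that vanishes on the diagonal.

\begin{corollary}\label{cor:snf}
Let $\psi$ be the kernel \eqref{eq:snf}, and let $P_0$ have full support on $\GV\times(0,\infty)$. The statements of Theorem~\ref{thm:iff} hold if and only if $d(\Hh,\G)>0$ whenever $\Hh\neq\G$.
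\end{corollary}

The diffusion distance is $d(\Hh,\G)=\|e^{-sL_\Hh}-e^{-sL_\G}\|_F^2$, where $s>0$ is fixed, $L_\G$ is the combinatorial Laplacian of $\G$, and $\|\cdot\|_F$ is the Frobenius norm. It satisfies the condition, because the exponential is injective on real symmetric matrices and $L_\G$ determines $\G$. In contrast, for $N\geq3$, a distance that depends only on the adjacency or Laplacian eigenvalues of the two graphs violates the condition, since all graphs with a single edge have the same eigenvalues.

\section{Discussion}\label{sec:disc}

A DP mixture on $\GV$ has the Kullback--Leibler property exactly when kernels drawn from the base measure can come arbitrarily close to every point mass. The proof of Theorem~\ref{thm:iff} uses no feature of $\GV$ other than its finiteness, so it applies equally to directed graphs, categorical vectors and rankings. Our results are qualitative and keep the number of nodes fixed. \citet{Bar25} also ask how the kernel influences rates of convergence, which we have not addressed. The proof suggests studying how fast $P_0\{\vartheta:\psi(\G;\vartheta)>t\}$ decays as $t\to1$.

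\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Section~\ref{sec:S1} proves the results of Section~\ref{sec:model}, and Section~\ref{sec:S2} those of Section~\ref{sec:other}.

\section{Proofs of Theorem~\ref{thm:kl} and Corollary~\ref{cor:cons}}\label{sec:S1}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Fix $t\in(1/2,1)$ with $t^2\geq e^{-\varepsilon}$, and set
\[
\Theta_\G=\{\vartheta\in\Theta:\psi(\G;\vartheta)>t\},\qquad\G\in\GV.
\]
These sets are disjoint, since a probability mass function cannot exceed $1/2$ at two points. Each has positive $P_0$-measure: as $\psi(\G;(\G,\alpha))=(1-\alpha)^M$, it contains $(\G,\alpha)$ for all small $\alpha>0$.

Apply Definition~\ref{def:dp} to the partition formed by the $\Theta_\G$ and the complement of their union. The conditions
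\begin{equation}\label{eq:event}
\tilde P(\Theta_\G)>t\,p_*(\G)\qquad\text{for all }\G\in\GV
\end{equation}
define an open subset of the simplex. It is nonempty, because the right-hand sides sum to $t$ and the remaining mass $1-t$ can be shared equally among the non-null cells. The Dirichlet density is positive, so \eqref{eq:event} has positive probability. On this event, Markov's inequality gives, for every $\G$,
\[
\tilde f(\G)\;\geq\;t\,\tilde P(\Theta_\G)\;\geq\;t^2p_*(\G)\;\geq\;e^{-\varepsilon}p_*(\G).
\]
Thus $\Pi(\mathbb{D}_\varepsilon(p_*))>0$. For $p\in\mathbb{D}_\varepsilon(p_*)$, every logarithm in $\KL(p_*;p)$ is at most $\varepsilon$, so $p\in\mathbb{B}_\varepsilon(p_*)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
Choose $r>0$ such that $\{p:\|p-p_*\|_1<2r\}\subseteq U$, and put $\varepsilon=r^2/8$. Let $\hat p_n$ be the empirical distribution of $\G^{(1:n)}$. The likelihood satisfies
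\begin{equation}\label{eq:lik}
\prod_{l=1}^n p(\G_l)=e^{-n\KL(\hat p_n;p)}\prod_{l=1}^n\hat p_n(\G_l),
\end{equation}
and the last product is positive and cancels in \eqref{eq:post}. Almost surely, no graph with $p_*(\G)=0$ is ever observed. The likelihood is then positive on $\mathbb{D}_\varepsilon(p_*)$, so \eqref{eq:post} is well defined by Theorem~\ref{thm:kl}. By the strong law of large numbers, we also have, almost surely for all large $n$,
\[
\|\hat p_n-p_*\|_1\leq r\qquad\text{and}\qquad\hat p_n(\G)\leq e^{\varepsilon}p_*(\G)\ \text{ for all }\G.
\]
Fix such an $n$. If $p\notin U$, then $\|\hat p_n-p\|_1\geq r$, and Pinsker's inequality $\KL(q;p)\geq\|q-p\|_1^2/2$ yields $\KL(\hat p_n;p)\geq4\varepsilon$. If $p\in\mathbb{D}_\varepsilon(p_*)$, then $\hat p_n\leq e^{2\varepsilon}p$, so $\KL(\hat p_n;p)\leq2\varepsilon$. Hence, by \eqref{eq:post} and \eqref{eq:lik},
\[
\Pi_n(U^{\mathrm c}\mid\G^{(1:n)})\leq\frac{e^{-4n\varepsilon}}{e^{-2n\varepsilon}\,\Pi(\mathbb{D}_\varepsilon(p_*))}\longrightarrow0.\qedhere
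\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:iff} and Corollary~\ref{cor:snf}}\label{sec:S2}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
In Section~\ref{sec:S1}, the particular choice of $\Theta$, $\psi$ and $P_0$ served only to show that $P_0(\Theta_\G)>0$. Therefore (a) implies both (b) and (c).

Suppose that (a) fails for some $\G$ and $t$. By Definition~\ref{def:dp}, the set $\{\vartheta:\psi(\G;\vartheta)>t\}$ has $\tilde P$-mass zero almost surely, so $\tilde f(\G)\leq t$ almost surely. Let $p_*$ be the point mass at $\G$. Then $\KL(p_*;\tilde f)=-\log\tilde f(\G)\geq-\log t>0$ almost surely, and (b) fails. Moreover, the open set $\{p:p(\G)>t\}$ contains $p_*$ and has prior probability zero. Its posterior probability is zero whenever \eqref{eq:post} is defined, so (c) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:snf}]
If $d$ is positive off the diagonal, then for every $\G$,
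\[
\psi\big(\G;(\G,\gamma)\big)=\Big(1+\sum_{\Hh\neq\G}e^{-\gamma\phi(d(\Hh,\G))}\Big)^{-1}\longrightarrow1\qquad\text{as }\gamma\to\infty.
\]
Since $P_0$ has full support, condition (a) holds.

Conversely, suppose that $d(\Hh,\G)=0$ for some $\Hh\neq\G$. Under every parameter $(\Cc,\gamma)$, some graph other than $\G$ is at least as probable as $\G$: take $\Cc$ if $\Cc\neq\G$, and $\Hh$ if $\Cc=\G$. Hence $\psi(\G;\cdot)\leq1/2$ everywhere, and (a) fails.
\end{proof}

\end{document}
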